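# Robust pricing of options on many assets and the value of earlier maturities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider European options on several assets, priced robustly from single-asset call prices at the final and at earlier maturities. We ask when the earlier maturities are worthless, in the sense that they narrow the no-arbitrage bounds of no such option, however many assets it involves. We prove that this happens if and only if the earlier marginals are randomly weighted averages of independent copies of the terminal ones, with weights that are common to all assets and have submartingale partial sums. We give a quantitative version for any market of $d$ assets. For bounded prices its error is of order $\sqrt{\log d/d}$, whatever the number of maturities. We deduce that an earlier maturity is always worthless in the Bachelier model and never in the Black–Scholes model. In the square-root model it is worthless exactly when the final maturity is an integer multiple of it. Finally, for two maturities, we compute the largest improvement of a price bound up to the same error.

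## 1. Introduction

A robust price bound records what market data imply about a derivative before any model is chosen. The study of such bounds began with Hobson (1998), and Beiglböck et al. (2013) and Galichon et al. (2014) turned it into a transport problem for martingales. With several assets, liquid options reveal the law of each asset at each maturity but not the dependence between the assets. This leads to the *multi-marginal martingale optimal transport* (MMOT) problem of Lim (2016) and Eckstein et al. (2021).

Eckstein et al. (2021) use this problem to measure the value of information. For a payoff depending only on the terminal prices, the terminal marginals give the classical optimal transport bounds. In their experiments, adding earlier marginals narrows these bounds in most cases, though not in all. For one asset and a given payoff, Sester (2023) characterises by duality when an intermediate marginal improves a bound. Hiew et al. (2023) study MMOT optimisers for supermodular payoffs, and Che et al. (2026) study the effect of adding prices of exotic instruments. In all these works the payoff is fixed.

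In this paper we ask a question about the market itself: *for which option surfaces are the earlier maturities worthless for every European payoff?* Equivalently, when can an arbitrary copula be placed on the terminal marginals without contradicting the earlier smiles? The question is empty for one asset. To our knowledge it has not been considered for several.

One mechanism makes earlier maturities worthless. Draw independent terminal scenarios from the joint law, and let the market learn gradually which of them will occur, at odds that ignore what the scenarios say. Each earlier price is then a randomly weighted average of independent copies of the terminal price, and its law does not depend on the copula. Theorem 2.2 shows that, when the number of assets is unrestricted, there is no other mechanism. Theorem 3.1 treats a single market, whose assets may all be different. It identifies the worst calibration error caused by a copula with the distance from the market to this family of averages. Theorem 5.1 computes the largest improvement of a price bound when there are two maturities. For more maturities we bound that improvement only from below.

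The averages that appear are the $P$-means surveyed by Pitman (2018), built on the random weights of Kingman (1978). It is known that they are conditional expectations (Pitman, 2018, Section 4.3), and the easy direction of our characterisation rests on this idea and on classical majorisation. The converse is our main contribution. It comes from a randomly chosen payoff, the distance to the nearest of $d$ scenarios. We analyse this payoff with Gaussian comparison for convex hulls, a standard tool of learning theory (Bartlett and Mendelson, 2002).

Section 2 sets up the problem and states the characterisation. Section 3 proves it in quantitative form. Section 4 applies it to standard models and shows that no fixed number of assets suffices. Section 5 treats two maturities.

## 2. The MMOT problem and neutral markets

For a Polish metric space $E$, let $\mathcal P(E)$ be the set of probability measures on $E$ with a finite first moment. With the Wasserstein distance $\mathcal W_1$ it is again a Polish metric space (Villani, 2009). We write $\mathcal L(Z)$ for the law of $Z$, and we equip $\mathbb R^d$ with the norm $\|x\|=\frac1d\sum_i|x_i|$.

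Fix $T\ge2$. A *surface* is a sequence $(\mu_t)_{1\le t\le T}$ in $\mathcal P(\mathbb R)$ that increases in convex order. A *market* $\check\mu=(\mu_{t,i})$ consists of $d\ge2$ surfaces, one for each asset $i$. We put $\nu_i=\mu_{T,i}$ and let $m_i$ be its mean.

Let $\Pi(\nu)$ be the set of couplings of $\nu_1,\dots,\nu_d$. Let $\mathcal M(\check\mu)$ be the set of laws of $\mathbb R^d$-valued martingales $X$ with $X_{t,i}\sim\mu_{t,i}$ for all $t,i$. A coupling is *attainable* if it is the law of $X_T$ under some element of $\mathcal M(\check\mu)$.

A *payoff* is a Borel function $c:\mathbb R^d\to\mathbb R$ of at most linear growth. Its lower price bounds with and without the earlier maturities are
$$
\underline{\mathsf{MMOT}}(c)=\inf_{\pi\in\mathcal M(\check\mu)}\mathbb E_\pi[c(X_T)],\qquad
\underline{\mathsf{OT}}(c)=\inf_{\rho\in\Pi(\nu)}\int c\,d\rho .
$$
Replacing $c$ by $-c$ covers the upper bounds. We measure the value of the earlier maturities in two ways:
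$$
G(\check\mu)=\sup\big\{\underline{\mathsf{MMOT}}(c)-\underline{\mathsf{OT}}(c):\ c\text{ is 1-Lipschitz}\big\},
$$
$$
\Delta(\check\mu)=\sup_{\rho\in\Pi(\nu)}\ \inf_{\substack{X\text{ martingale}\\ X_T\sim\rho}}\ \max_{t<T}\ \frac1d\sum_{i=1}^d\mathcal W_1\big(\mathcal L(X_{t,i}),\mu_{t,i}\big).
$$
Thus $G$ is the largest improvement of a price bound. The quantity $\Delta$ is the largest error in the earlier smiles that the choice of a terminal copula can force.

We now introduce the averages. Let
$$
\nabla=\Big\{p=(p_k)_{k\ge1}:\ p_1\ge p_2\ge\dots\ge0,\ \sum_kp_k\le1\Big\},
$$
which is compact in the product topology. Given $\rho\in\mathcal P(\mathbb R^n)$ with mean $m$, take independent $\xi^1,\xi^2,\ldots\sim\rho$ and set
$$
\Gamma_\rho(p)=\sum_kp_k\delta_{\xi^k}+\Big(1-\sum_kp_k\Big)\rho,\qquad
S_\rho(p)=m+\sum_kp_k(\xi^k-m).
$$
The last series converges absolutely almost surely, and $S_\rho(p)$ is the barycentre of the random measure $\Gamma_\rho(p)$. When $p$ is replaced by a random element $P$ of $\nabla$, the $\xi^k$ are taken independent of $P$. We then write $P\diamond\rho$ for the law of $S_\rho(P)$.

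**Definition 2.1.** A *weight process* is a $\nabla$-valued process $(P_t)_{1\le t\le T}$ such that $P_T=(1,0,0,\dots)$ and, for each $j$, the sums $P_{t,1}+\dots+P_{t,j}$ form a submartingale in the filtration generated by $P$. A set of surfaces, or a market, is *neutral* if there is a single weight process such that each of its surfaces satisfies
$$
\mu_t=P_t\diamond\mu_T,\qquad 1\le t\le T.
$$

The name is borrowed from population genetics, where frequencies that ignore the types are called neutral.

**Theorem 2.2.** *Let $\mathcal S$ be a nonempty set of surfaces. Consider all markets, of any size, whose surfaces belong to $\mathcal S$, repetitions being allowed. The following are equivalent.*

1. *$\mathcal S$ is neutral.*
2. *In every such market, every coupling of the terminal marginals is attainable.*
3. *In every such market, $\underline{\mathsf{MMOT}}(c)=\underline{\mathsf{OT}}(c)$ for every payoff $c$.*
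4. *In every such market, $G=0$.*

The proof is given in Section 3. Two examples illustrate the definition.

**Example 2.3.** The weights $P_t=(r_t,0,0,\dots)$, with $r_t$ increasing to $1$, give marginals that are copies of the terminal law contracted towards its mean. The weights $(1/n,\dots,1/n,0,\dots)$ give the law of an average of $n$ independent copies. For binary contracts $\nu_i=\mathrm{Bernoulli}(a_i)$, Poisson–Dirichlet weights with parameter $\theta$ give $\mathrm{Beta}(\theta a_i,\theta(1-a_i))$ marginals (Pitman, 2018, Section 2.2).

**Example 2.4.** Suppose that $\nu_1=\nu_2$ but $\mu_{t,1}\ne\mu_{t,2}$ for some $t$. A martingale with $X_{T,1}=X_{T,2}$ has $X_{t,1}=X_{t,2}$, so the diagonal coupling is not attainable. This is the situation in the lognormal experiment of Eckstein et al. (2021, Section 4.2). We shall see that there are obstructions even when all assets share one surface.

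## 3. The value of earlier maturities for many assets

Define the distance from a market to neutrality by
$$
D(\check\mu)=\inf_P\ \max_{t<T}\ \frac1d\sum_{i=1}^d\mathcal W_1\big(P_t\diamond\nu_i,\ \mu_{t,i}\big),
$$
where $P$ ranges over weight processes. No joint law of the assets enters this definition. For $L>0$ put
$$
\varepsilon_L=7L\sqrt{\frac{\log d}{d}}+\frac2d\sum_{i=1}^d\int\big(|x-m_i|-L\big)^+\,\nu_i(dx).
$$

**Theorem 3.1.** *For every market and every $L>0$,*
$$
D(\check\mu)-\varepsilon_L\le\Delta(\check\mu)\le D(\check\mu).
$$
*Moreover, there are points $y^1,\dots,y^d\in\mathbb R^d$ such that the payoff $c(y)=\min_k\|y-y^k\|$ satisfies*
$$
\underline{\mathsf{MMOT}}(c)-\underline{\mathsf{OT}}(c)\ge D(\check\mu)-\varepsilon_L .
$$
*In particular, $G(\check\mu)\ge D(\check\mu)-\varepsilon_L$.*

The error does not depend on $T$ or on the earlier marginals. With a suitable $L$, it is $O(\sqrt{\log d/d})$ for uniformly bounded prices and $O(\log d/\sqrt d)$ for Gaussian marginals with bounded variances. It tends to zero as $d\to\infty$ whenever the centred terminal laws are uniformly integrable.

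We prepare the proof with two propositions on weight processes, followed by three results needed for the lower bound.

### 3.1. The upper bound: weight processes

**Proposition 3.2.** *The laws of weight processes form a convex, weakly compact set. For each $\nu\in\mathcal P(\mathbb R)$, the map $\mathcal L(P)\mapsto P_t\diamond\nu$ is affine and $\mathcal W_1$-continuous. Hence the infimum defining $D$ is attained, and $D=0$ exactly for neutral markets.*

*Proof.* The submartingale conditions say that
$$
\mathbb E\Big[h(P_1,\dots,P_t)\sum_{k\le j}(P_{t+1,k}-P_{t,k})\Big]\ge0
$$
for all continuous $h\ge0$. These conditions are linear and closed in the law of $P$, and $\nabla^T$ is compact. This proves the first claim.

Split $\xi^k-m$ into its truncation to $[-L,L]$ and the remainder, and centre both parts. Since $\sum_{k>j}p_k^2\le1/j$ on $\nabla$,
$$
\sup_{p\in\nabla}\mathbb E\Big|\sum_{k>j}p_k(\xi^k-m)\Big|\le\frac L{\sqrt j}+2\,\mathbb E\big(|\xi^1-m|-L\big)^+.
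$$
So the series defining $S_\nu(p)$ converges in $L^1$ uniformly in $p$, and $S_\nu:\nabla\to L^1$ is continuous and bounded. The asserted continuity follows from Skorokhod's representation theorem. The map is clearly affine. ∎

**Proposition 3.3.** *For every weight process $P$ and every $\rho\in\Pi(\nu)$, there is a martingale $X$ with $X_T\sim\rho$ and $X_{t,i}\sim P_t\diamond\nu_i$ for all $t,i$.*

*Proof.* Let $\Phi:\mathbb R_+^n\to\mathbb R$ be symmetric, convex and nondecreasing in each coordinate. Suppose that $p$ and $p'$ have nonincreasing coordinates and that each partial sum of $p$ is at most the corresponding partial sum of $p'$. Then $\Phi(p)\le\Phi(p')$ (Marshall et al., 2011, Chapter 3). Apply this to the first $n$ coordinates of $P_t$ and of $\mathbb E[P_{t+1}\mid P_1,\dots,P_t]$. Together with Jensen's inequality, it shows that
$$
\Phi(P_{t,1},\dots,P_{t,n})\ \text{ is a submartingale.}\tag{3.1}
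$$

Now let $f:\mathbb R^d\to\mathbb R$ be convex and Lipschitz. With independent $\xi^k\sim\rho$, put
$$
\Phi(p)=\mathbb E f\Big(m+\sum_{k\le n}p_k(\xi^k-m)\Big).
$$
This function is symmetric and convex. As a function of $p_k$ it is minimal at $0$, by Jensen's inequality, so it is nondecreasing in $p_k$.

Taking expectations in (3.1) and letting $n\to\infty$, we find that the laws $P_t\diamond\rho$ increase in convex order on $\mathbb R^d$. By Strassen (1965), any such sequence of laws is the sequence of marginals of a martingale. Finally, $P_T\diamond\rho=\rho$, and the $i$-th marginal of $P_t\diamond\rho$ is $P_t\diamond\nu_i$. ∎

### 3.2. The lower bound: random scenarios

To shorten formulas, given a probability vector $\beta=(\beta_t)_{t<T}$ and numbers $z_{t,i}$, we write
$$
\langle z_{t,i}\rangle=\sum_{t<T}\beta_t\,\frac1d\sum_{i=1}^dz_{t,i}.
$$

**Lemma 3.4.** *Let $E$ be a Polish metric space and let $A,B$ be nonempty convex subsets of $\mathcal P(E)^{(T-1)\times d}$. Put*
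$$
\delta=\inf_{\lambda\in A,\ \lambda'\in B}\ \max_{t<T}\ \frac1d\sum_i\mathcal W_1(\lambda_{t,i},\lambda'_{t,i}).
$$
*There are a probability vector $\beta$ and 1-Lipschitz functions $g_{t,i}:E\to\mathbb R$ such that*
$$
\Big\langle\int g_{t,i}\,d(\lambda'_{t,i}-\lambda_{t,i})\Big\rangle\ge\delta\qquad\text{for all }\lambda\in A,\ \lambda'\in B.
$$

*Proof.* If $\delta=0$, take $g_{t,i}=0$. Otherwise let $V$ be the span of the differences of elements of $\mathcal P(E)$, with the Kantorovich–Rubinstein norm. The norm of a difference is then its $\mathcal W_1$ distance. Finitely supported measures are dense, so a bounded functional $\ell$ on $V$ is integration against the $\|\ell\|$-Lipschitz function $x\mapsto\ell(\delta_x-\delta_{x_0})$.

Give $V^{(T-1)\times d}$ the norm $\max_t\frac1d\sum_i\|v_{t,i}\|$. The convex set $B-A$ misses the open ball of radius $\delta$. By the Hahn–Banach theorem, some functional of norm one is at least $\delta$ on $B-A$. Write it as $\sum_t\frac1d\sum_i\ell_{t,i}$. Its norm is $\sum_t\max_i\|\ell_{t,i}\|$, so we may take $\beta_t=\max_i\|\ell_{t,i}\|$ and let $g_{t,i}$ represent $\ell_{t,i}/\beta_t$. If $\beta_t=0$, take $g_{t,i}=0$. ∎

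Let $\Sigma$ be the unit simplex of $\mathbb R^d$. The next estimate holds uniformly over $\Sigma$. This matters because the odds of the scenarios will be chosen after the scenarios have been drawn.

**Proposition 3.5.** *Let $y_i^k$, $1\le i,k\le d$, be independent random variables with $|y_i^k-m_i|\le L$. Let $g_i:\mathcal P(\mathbb R)\to\mathbb R$ be 1-Lipschitz, and put $Z_i(q)=g_i\big(\sum_kq_k\delta_{y_i^k}\big)$. Then*
$$
\mathbb E\max_{q\in\Sigma}\frac1d\sum_i\big(Z_i(q)-\mathbb EZ_i(q)\big)\le2L\sqrt{\frac{2\pi\log d}{d}}.
$$

*Proof.* The processes $Z_i$ are independent. Let $\sigma_i$ be random signs and $\gamma_i$ standard normal variables, all independent of each other and of the $y_i^k$. Symmetrisation, followed by Jensen's inequality and $\mathbb E|\gamma_i|=\sqrt{2/\pi}$, gives
$$
\mathbb E\max_q\sum_i\big(Z_i(q)-\mathbb EZ_i(q)\big)\le2\,\mathbb E\max_q\sum_i\sigma_iZ_i(q)\le\sqrt{2\pi}\ \mathbb E\max_q\sum_i\gamma_iZ_i(q).\tag{3.2}
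$$

Condition on the $y_i^k$, and put $U(q)=\sum_i\gamma_iZ_i(q)$. Let $F_{i,q}$ be the distribution function of $\sum_kq_k\delta_{y_i^k}$. On the line, $\mathcal W_1$ is the $L^1$ distance between distribution functions. Hence, by the Cauchy–Schwarz inequality,
$$
\mathbb E\big(U(q)-U(q')\big)^2\le2L\sum_i\int(F_{i,q}-F_{i,q'})^2\,dx .
$$
With independent two-sided Brownian motions $B_i$, define
$$
U'(q)=\sqrt{2L}\sum_i\sum_kq_k\,B_i(y_i^k-m_i).
$$
By integration by parts and Itô's isometry, the right side of the previous inequality equals $\mathbb E(U'(q)-U'(q'))^2$.

The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) states that, for centred Gaussian processes, such a comparison of increments implies $\mathbb E\max U\le\mathbb E\max U'$. The process $U'$ is linear in $q$, so its maximum is attained at one of the $d$ vertices of $\Sigma$. At each vertex its variance is at most $2L^2d$. Therefore $\mathbb E\max U'\le2L\sqrt{d\log d}$. Insert this in (3.2) and divide by $d$. ∎

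The following proposition is the key step. If the terminal prices stay close to suitably chosen scenarios, then every flow of information looks, on average over the assets, no better than a weight process.

**Proposition 3.6.** *Fix $L>0$, a probability vector $\beta$ and 1-Lipschitz functions $g_{t,i}:\mathcal P(\mathbb R)\to\mathbb R$. Put*
$$
H=\sup_P\big\langle\mathbb E\,g_{t,i}\big(\Gamma_{\nu_i}(P_t)\big)\big\rangle,
$$
*where $P$ ranges over weight processes. There are points $y^1,\dots,y^d\in\mathbb R^d$ and numbers $a,b$ with $a+b\le\varepsilon_L$ such that $c(y)=\min_k\|y-y^k\|$ has the following properties.*

(i) *Some $\rho\in\Pi(\nu)$ satisfies $\int c\,d\rho\le a$.*

(ii) *For every integrable random vector $Y$ in $\mathbb R^d$ and every filtration $(\mathcal F_t)_{t<T}$,*
$$
\big\langle\mathbb E\,g_{t,i}\big(\mathcal L(Y_i\mid\mathcal F_t)\big)\big\rangle\le H+b+\mathbb E\,c(Y).
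$$

*Proof.* Draw independent $\xi_i^k\sim\nu_i$ for $1\le i,k\le d$. Let $y_i^k$ be the projection of $\xi_i^k$ onto $[m_i-L,m_i+L]$, and put $\tau=\frac1d\sum_i\mathbb E|\xi_i^1-y_i^1|$. For $q\in\Sigma$ set
$$
Q_i(q)=\sum_kq_k\delta_{y_i^k},\qquad h_t(q)=\frac1d\sum_i\mathbb E\,g_{t,i}\Big(\sum_kq_k\delta_{\xi_i^k}\Big).
$$
The function $h_t$ is deterministic and symmetric. With $\bar q=(1/d,\dots,1/d)$, define
$$
a=\frac1d\sum_i\mathcal W_1\big(Q_i(\bar q),\nu_i\big),\qquad
b_t=\max_{q\in\Sigma}\Big[\frac1d\sum_ig_{t,i}\big(Q_i(q)\big)-h_t(q)\Big],\qquad b=\sum_t\beta_tb_t .
$$

At each point, an empirical distribution function of $d$ samples has standard deviation at most $1/(2\sqrt d)$. Integrating over an interval of length $2L$ gives $\mathbb Ea\le\tau+L/\sqrt d$. Replacing $\xi_i^k$ by $y_i^k$ changes $h_t$ by at most $\tau$, so Proposition 3.5 gives
$$
\mathbb Eb\le\tau+2L\sqrt{2\pi\log d/d}.
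$$
Since $(\log2)^{-1/2}+2\sqrt{2\pi}<7$, we have $\mathbb E(a+b)\le\varepsilon_L$. From now on, fix a realisation with $a+b\le\varepsilon_L$.

For (i), let $J$ be uniform on $\{1,\dots,d\}$. For each $i$, couple $y_i^J\sim Q_i(\bar q)$ optimally with $Y_i\sim\nu_i$, making the $Y_i$ conditionally independent given $J$. Then $\mathbb Ec(Y)\le\mathbb E\|Y-y^J\|=a$.

For (ii), let $K$ be the smallest index with $c(Y)=\|Y-y^K\|$. For $t<T$, let $q_t\in\Sigma$ be the conditional law of $K$ given $\mathcal F_t$. Let $q_T$ be the $K$-th vertex of $\Sigma$. Then $(q_t)$ is a martingale.

Let $P_t$ be the decreasing rearrangement of $q_t$, followed by zeros. The sum of the $j$ largest coordinates is a convex function, so $P$ is a weight process. By the symmetry of $h_t$,
$$
\sum_t\beta_t\,\mathbb Eh_t(q_t)=\big\langle\mathbb E\,g_{t,i}\big(\Gamma_{\nu_i}(P_t)\big)\big\rangle\le H.
$$
Further, $Q_i(q_t)=\mathcal L(y_i^K\mid\mathcal F_t)$, and therefore
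$$
\mathbb E\,\mathcal W_1\big(\mathcal L(Y_i\mid\mathcal F_t),Q_i(q_t)\big)\le\mathbb E|Y_i-y_i^K|.
$$
Using the Lipschitz property and then the definition of $b_t$, we obtain
$$
\big\langle\mathbb E\,g_{t,i}(\mathcal L(Y_i\mid\mathcal F_t))\big\rangle
\le\big\langle\mathbb E\,g_{t,i}(Q_i(q_t))\big\rangle+\mathbb Ec(Y)\le H+b+\mathbb Ec(Y).\qquad∎
$$

*Proof of Theorem 3.1.* Proposition 3.3 gives $\Delta\le D$.

For the lower bounds, apply Lemma 3.4 with $E=\mathbb R$, $B=\{(\mu_{t,i})_{t<T}\}$ and $A$ the set of all arrays $(P_t\diamond\nu_i)_{t<T}$. The set $A$ is convex by Proposition 3.2. We obtain $\beta$ and 1-Lipschitz functions $\varphi_{t,i}:\mathbb R\to\mathbb R$.

Define $g_{t,i}(Q)=\varphi_{t,i}\big(\int x\,Q(dx)\big)$. This function is 1-Lipschitz on $\mathcal P(\mathbb R)$. With $H$ as in Proposition 3.6, the conclusion of the lemma reads
$$
\Big\langle\int\varphi_{t,i}\,d\mu_{t,i}\Big\rangle\ge H+D.\tag{3.3}
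$$

Take $c,\rho,a,b$ from Proposition 3.6, and let $X$ be any martingale. Apply (ii) with $Y=X_T$ and the filtration of $X$. The barycentre of $\mathcal L(X_{T,i}\mid\mathcal F_t)$ is $X_{t,i}$, so
$$
\langle\mathbb E\varphi_{t,i}(X_{t,i})\rangle\le H+b+\mathbb Ec(X_T).
$$
Subtracting this from (3.3) gives
$$
\big\langle\mathcal W_1(\mathcal L(X_{t,i}),\mu_{t,i})\big\rangle+\mathbb Ec(X_T)\ge D-b.\tag{3.4}
$$

If $X_T\sim\rho$, the second term is at most $a$. Hence $\Delta\ge D-a-b\ge D-\varepsilon_L$.

If instead the law of $X$ belongs to $\mathcal M(\check\mu)$, the first term vanishes. Hence $\underline{\mathsf{MMOT}}(c)\ge D-b$, while $\underline{\mathsf{OT}}(c)\le a$ by (i). ∎

*Proof of Theorem 2.2.* Proposition 3.3 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate.

Assume 4. Take a finite subset $\mathcal S_0\subset\mathcal S$ and form the market with $N\ge2$ copies of each surface in $\mathcal S_0$. Neither $D$ nor the second term of $\varepsilon_L$ depends on $N$. Theorem 3.1 gives $D\le\varepsilon_L$. Letting $N\to\infty$ and then $L\to\infty$, we get $D=0$. So $\mathcal S_0$ is neutral, by Proposition 3.2.

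By the same proposition, the laws of the weight processes representing a given surface form a closed subset of a compact set. We have shown that these subsets have the finite intersection property. Thus one weight process represents all surfaces in $\mathcal S$. ∎

**Remark 3.7.** For $T=2$, the payoff in Theorem 3.1 can be replaced by a best-of option on finitely many baskets. Let $\tilde c\le c$ be the distance to the convex hull of $y^1,\dots,y^d$. It is a maximum of finitely many affine functions.

Given a calibrated martingale $X$, choose measurably a nearest point $\hat X=\sum_kq_ky^k$ of the hull to $X_1$. Let $Y=y^k$ with conditional probability $q_k$ given $X_1$. Then $(\hat X,Y)$ is a martingale with $c(Y)=0$, and (3.4) gives $\mathbb E\tilde c(X_1)=\mathbb E\|X_1-\hat X\|\ge D-b$. By Jensen's inequality, $\underline{\mathsf{MMOT}}(\tilde c)\ge D-b$, while $\underline{\mathsf{OT}}(\tilde c)\le a$.

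## 4. Examples

### 4.1. Gaussian marginals

**Proposition 4.1.** *Let $\nu_i=\mathcal N(m_i,s_i^2)$ with $s_i>0$. The market is neutral if and only if*
$$
\mu_{t,i}=\mathcal L(m_i+s_iR_tZ)\qquad\text{for all }t,i,
$$
*where $R$ is a $[0,1]$-valued submartingale with $R_T=1$ and $Z$ is an independent standard normal variable. If $\mu_{t,i}=\mathcal N(m_i,r_{t,i}^2s_i^2)$ with $r_{t,i}\ge0$, then*
$$
D(\check\mu)=\sqrt{\frac2\pi}\ \max_{t<T}\ \min_{0\le r\le1}\ \frac1d\sum_is_i\,|r_{t,i}-r|.
$$

*Proof.* Given $P_t$, the variable $S_{\nu_i}(P_t)$ is normal with standard deviation $s_iR_t$, where $R_t=(\sum_kP_{t,k}^2)^{1/2}$. By (3.1) and a passage to the limit, $R$ is a submartingale. Conversely, any $R$ as in the statement gives the weight process $(R_t,0,0,\dots)$.

Testing with $x\mapsto|x-m_i|$ gives
$$
\mathcal W_1(P_t\diamond\nu_i,\mu_{t,i})\ge\sqrt{2/\pi}\,s_i\,|r_{t,i}-\mathbb ER_t|,
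$$
with equality when $R_t$ is deterministic. Now take $R_t$ to be the smallest median of $(r_{t,i})_i$ with weights $s_i$. It attains the minimum over $r$. It is nondecreasing in $t$ because each $r_{t,i}$ is, and $R_T=1$. ∎

The appearance of scale mixtures parallels the theorem of Schoenberg (1938) on spherically symmetric laws. In Bachelier models with constant volatilities, $r_{t,i}$ does not depend on $i$. Earlier maturities are then always worthless.

### 4.2. Lognormal marginals

Suppose that $X\sim P_t\diamond\nu$ is not constant, so that $\mathbb EP_{t,1}>0$. Let $Y\sim\nu$ have mean $m$. Conditioning $S_\nu(P_t)$ on $\xi^1$ and applying Jensen's inequality gives
$$
\|X-m\|_{L^r}\ge\mathbb E[P_{t,1}]\ \|Y-m\|_{L^r}\qquad\text{for all }r\ge1.\tag{4.1}
$$

**Proposition 4.2.** *Consider a Black–Scholes surface with total variances $v_t$, and suppose that $0<v_t<v_T$ for some $t$. Then there is $\delta>0$ such that, for all large $d$, the market of $d$ copies of this surface has $G\ge\delta$ and $\Delta\ge\delta$.*

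*Proof.* A lognormal variable with mean $m$ and total variance $v$ has $L^r$ norm $me^{(r-1)v/2}$. Hence $\|X-m\|_{L^r}/\|Y-m\|_{L^r}\to0$ as $r\to\infty$, and (4.1) fails. The surface is not neutral, so $D$ is positive. It does not depend on $d$, and Theorem 3.1 applies. ∎

Thus earlier maturities narrow some price bounds even for identical Black–Scholes assets. They do so although the comonotone coupling, which gives the upper bound for basket calls, remains attainable.

Inequality (4.1) also excludes any surface for which some moment is finite at an earlier, nondegenerate maturity and infinite at the final one. This occurs in the Heston model when moments explode (Andersen and Piterbarg, 2007).

### 4.3. Square-root marginals

Consider the model $dX_u=\sigma\sqrt{X_u}\,dB_u$, $X_0=x$, observed at maturities $0<u_1<\dots<u_T$.

**Proposition 4.3.** *A nonempty set of such surfaces, with arbitrary parameters $x,\sigma>0$, is neutral if and only if every ratio $u_T/u_t$ is an integer.*

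*Proof.* The Laplace transform is (Feller, 1951)
$$
\mathbb Ee^{-\lambda X_u}=\exp\Big(-\frac{x\lambda}{1+\sigma^2u\lambda/2}\Big).
$$
So the average of $n$ independent copies of $X_{u_T}$ has the law of $X_{u_T/n}$. If each $n_t=u_T/u_t$ is an integer, let $P_t$ consist of $n_t$ entries equal to $1/n_t$. Its partial sums $\min(j/n_t,1)$ increase with $t$, so $P$ is a weight process representing every surface.

Conversely, suppose that $\mu_t=P_t\diamond\mu_T$, and put $\theta=u_t/u_T$. The second and third central moments of $X_u$ are $x\sigma^2u$ and $\frac32x\sigma^4u^2$. For $j=2,3$, the $j$-th central moment of $P_t\diamond\mu_T$ is that of $\mu_T$ multiplied by $\mathbb E\sum_kP_{t,k}^j$. Hence
$$
\mathbb E\sum_kP_{t,k}^2=\theta,\qquad\mathbb E\sum_kP_{t,k}^3=\theta^2 .
$$
It follows that
$$
0\le\mathbb E\sum_kP_{t,k}(P_{t,k}-\theta)^2=\theta^2\Big(\mathbb E\sum_kP_{t,k}-1\Big)\le0.
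$$
So, almost surely, the weights sum to one and every nonzero weight equals $\theta$. Thus $1/\theta$ is an integer. ∎

For options expiring in one year, the six-month and four-month smiles are therefore worthless in this model. The nine-month smile narrows some bounds once there are enough assets.

### 4.4. No fixed number of assets suffices

**Proposition 4.4.** *Let $T=2$. For every $d\ge2$ there is a non-neutral surface $(\mu,\nu)$, supported in $[-1,1]$, such that every coupling is attainable in the market of $d$ copies of it.*

*Proof.* Let $\nu=\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$. Let $\Theta$ be uniform on the Euclidean unit sphere of $\mathbb R^d$, and put $\mu=\mathcal L(\eta\Theta_1)$ for a small $\eta>0$.

The couplings of $d$ copies of $\nu$ form a polytope, and the attainable couplings form a convex set. It is therefore enough to treat the finitely many vertices $\rho$.

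Let $C$ be the covariance matrix of $\rho$ and $C^+$ its pseudo-inverse. Put $X=\eta(2C)^{1/2}\Theta$. Since $2C$ has unit diagonal, each $X_i$ has law $\mu$. Given $X=x$, let $Y$ have the law
$$
\big(1+y\cdot C^+x\big)\,\rho(dy).
$$
For small $\eta$, this is a probability measure for all vertices $\rho$ and all possible $x$. Its mean is $CC^+x=x$, because $x$ lies in the range of $C$. Since $X$ is centred, $Y\sim\rho$. So $(\mu,\nu)$ is a surface and $\rho$ is attainable.

The characteristic function of any $P_1\diamond\nu$ is $\mathbb E\prod_k\cos^2(P_{1,k}z/2)\ge0$. For $z>0$, that of $\Theta_1$ is a positive multiple of $z^{1-d/2}J_{d/2-1}(z)$, where $J$ is the Bessel function. It takes negative values, so the surface is not neutral. ∎

Combining one non-neutral surface with $d-1$ constant assets gives $G=\Delta=0$ and $D$ of order $1/d$. For bounded prices, the optimal error in Theorem 3.1 thus lies between the orders $1/d$ and $\sqrt{\log d/d}$. We do not know its exact order.

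## 5. A formula for the improvement of price bounds

In this section $T=2$, and we write $\mu_i=\mu_{1,i}$. A weight process is now just a random element $P$ of $\nabla$.

Let $\mathcal K_i\subset\mathcal P(\mathcal P(\mathbb R))$ be the set of laws of random probability measures $Q$ such that $\mathbb EQ=\nu_i$ and the barycentre of $Q$ has law $\mu_i$. This set is convex and nonempty. It describes the possible conditional distributions of the terminal price in models calibrated to asset $i$ alone. Put
$$
G_\infty(\check\mu)=\inf_P\ \frac1d\sum_{i=1}^d\ \inf_{\Lambda\in\mathcal K_i}\mathcal W_1\Big(\mathcal L\big(\Gamma_{\nu_i}(P)\big),\ \Lambda\Big).
$$
Each term is a single-asset problem. The assets interact only through the law of $P$.

**Theorem 5.1.** *For every market with $T=2$ and every $L>0$,*
$$
G_\infty(\check\mu)-\varepsilon_L\le G(\check\mu)\le G_\infty(\check\mu).
$$
*Moreover $G_\infty\ge D$, with equality if each $\nu_i$ is supported on two points.*

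In particular, if every asset of a given market is replicated $N$ times, the largest improvement of a price bound converges to $G_\infty$ as $N\to\infty$.

*Proof.* For the upper bound, fix $P$, $\rho\in\Pi(\nu)$ and $\eta>0$. The random measure $\Gamma=\Gamma_\rho(P)$ has mean $\rho$, and its $i$-th marginal $\Gamma_i$ has the law of $\Gamma_{\nu_i}(P)$. On an extension of the probability space, choose random measures $Q_i$ with laws in $\mathcal K_i$ such that
$$
\mathbb E\,\mathcal W_1(\Gamma_i,Q_i)\le\inf_{\Lambda\in\mathcal K_i}\mathcal W_1(\mathcal L(\Gamma_i),\Lambda)+\eta .
$$

Let $\mathcal G=\sigma(\Gamma,Q_1,\dots,Q_d)$. Draw $Y$ with conditional law $\Gamma$ given $\mathcal G$, so that $Y\sim\rho$. Then generate $Y_i'$ from $Y_i$ by the monotone coupling of $\Gamma_i$ and $Q_i$, using independent randomisation. We have
$$
\mathcal L(Y_i'\mid\mathcal G)=Q_i,\qquad\mathbb E|Y_i-Y_i'|=\mathbb E\,\mathcal W_1(\Gamma_i,Q_i).
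$$
By the definition of $\mathcal K_i$, the pair $(\mathbb E[Y'\mid\mathcal G],Y')$ has its law in $\mathcal M(\check\mu)$. For every 1-Lipschitz $c$, this gives
$$
\underline{\mathsf{MMOT}}(c)\le\mathbb Ec(Y')\le\int c\,d\rho+\frac1d\sum_i\mathbb E\,\mathcal W_1(\Gamma_i,Q_i).
$$
Let $\eta\to0$ and take the infimum over $\rho$ and $P$. We obtain $G\le G_\infty$.

For the lower bound, apply Lemma 3.4 with $E=\mathcal P(\mathbb R)$, $B=\prod_i\mathcal K_i$ and $A$ the convex set of arrays $(\mathcal L(\Gamma_{\nu_i}(P)))_i$. We obtain 1-Lipschitz functions $g_i$ on $\mathcal P(\mathbb R)$ such that, with $H$ as in Proposition 3.6,
$$
\frac1d\sum_i\int g_i\,d\Lambda_i\ge H+G_\infty\qquad\text{whenever }\Lambda_i\in\mathcal K_i\text{ for all }i.
$$
Take $c,a,b$ from that proposition. Under any element of $\mathcal M(\check\mu)$, the random measure $\mathcal L(X_{2,i}\mid X_1)$ has its law in $\mathcal K_i$. Part (ii) therefore gives $\mathbb Ec(X_2)\ge G_\infty-b$. Part (i) gives $\underline{\mathsf{OT}}(c)\le a$. Hence $G\ge G_\infty-\varepsilon_L$.

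Finally, the barycentre map is 1-Lipschitz, which gives $G_\infty\ge D$. If $\nu_i$ is supported on two points, this map is an isometry from the probability measures on those points onto the interval between them. The $i$-th term of $G_\infty$ then equals $\mathcal W_1(P\diamond\nu_i,\mu_i)$, and $G_\infty=D$. ∎
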